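# SCREENING AND INSTABILITY IN FINITE-HORIZON BRIDGE CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-Horizon Bridge Control (FBC) learns a rank-deficient diffusion bridge by recovering a covector from $K_w$ future controls and carrying it back over $K_c$ steps. The recovery step is known to be consistent, but the fixed point that training seeks has not been identified. We identify it for nonlinear integrator chains of depth $r$, including underdamped Langevin dynamics ($r=2$). Apart from degenerate cases, the unregularized fixed point does not approach the bridge as the grid is refined. Its limit solves the adjoint equation with the force Jacobian multiplied by an explicit factor $\kappa<1$. This factor is near one only when $K_c\gg K_w$, and such horizons are unstable. For $K_c\ge2$ we prove that the stability threshold is $K_w\asymp r^2K_c$, and that no choice of exact recovery weights is stable when $K_w\le(r-1)K_c$. For Langevin dynamics, every stable pair of horizons has $\kappa<6/13$. Dividing the drift correction by $\kappa$ at stable horizons gives a scheme that provably converges to the bridge.

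## 1 INTRODUCTION

Control-consistency methods learn a diffusion bridge by regressing the control onto a target built from its own future values (Howard et al., 2026). The target needs a state-space covector, and rank-deficient noise reveals only part of that covector at any one time.

FBC (Anonymous, 2026) obtains the missing part from a window. It fits a covector to $K_w$ future controls using an auxiliary drift. It then transports the fit back over $K_c$ steps while correcting for the drift that was left out. For underdamped Langevin dynamics, recovery from a window of length $h$ of the exact bridge control is accurate to $O(h^{1/2})$.

That guarantee concerns one application of the recovery map to the correct answer. Training applies the target map repeatedly to its own output. We therefore ask: *which control does FBC learn?*

The answer comes from reading the target as a linear multistep method. If the noise needs $r$ controllability layers to reach the position, the executable control obeys an equation of order $r$ in time, and the force changes the target only at order $h^r$. The fit makes an error of the same order, because it ignores the force inside its window. Only a fraction of the force Jacobian survives in the limit, an effect we call *screening*. A longer correction horizon raises this fraction, but it also delays the recursion, and the delay causes instability.

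The contributions are as follows.

- We compute the screening factor and prove that it governs the limits of FBC fixed points, whether or not the horizons are stable.
- We determine the stability threshold up to an absolute constant and give a barrier for arbitrary recovery weights. The barrier excludes the published choice $K_w=K_c$.
- At stable horizons, we prove convergence of the nonlinear scheme on time intervals of any length, and we remove its bias by changing one coefficient.

## 2 RELATED WORK

**Consistency and adjoint targets.** Control consistency (Howard et al., 2026) and adjoint matching (Domingo-Enrich et al., 2025; Domingo-Enrich & Han, 2026) characterize the optimal control through exact identities. For FBC, Anonymous (2026) proves consistency of one recovery step (Corollary 5.3), short-horizon uniqueness for the ideal map (Theorem B.10), and bounds on one discrete target (Theorem B.12). Proposition B.13 there treats the outer iteration under an assumed contraction. None of these results identifies the fixed point of the finite-window map, and none is contradicted here. Trélat & Zuazua (2026) refine the small-time spectrum of a single Gramian. Our question concerns the recursion formed by many overlapping Gramian solves.

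**Multistep methods and linear prediction.** The separation into consistency and a root condition is due to Dahlquist (1956). Chassagneux (2014) and Zhao et al. (2014) develop multistep schemes for backward stochastic equations. For one-step prediction, which is our case $K_c=1$, stability of the minimum-norm predictor is Kumaresan's (1983) theorem. We extend it to a prediction gap and show where it fails. Our sufficient condition adapts the usual device of factoring out one zero and using orthogonality (Vaidyanathan et al., 1997). The general barrier is a standard Fejér-kernel argument for power sums (see Montgomery, 1994, Chapter 5), and only its application is claimed here. The scale $r^2$ also appears for polynomials with constrained coefficients and an $r$-fold zero at one (Borwein et al., 2013).

## 3 PRELIMINARIES

Fix a real monic polynomial $\Pi$ of degree $r\ge2$. The reference diffusion is $\Pi(\partial_t)q=f(q)+\dot W$ in $\mathbb R^d$. With state $x=(q,\dot q,\dots,q^{(r-1)})$ and control $v$, it reads

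$$dX_t=[b(X_t)+Gv(t,X_t)]\,dt+G\,dW_t,\qquad b(x)=Ax+Gf(q),\qquad X_0=x_0. \tag{1}$$

Here $A=A_0\otimes I_d$, $A_0$ is the companion matrix of $\Pi$, and $G=e_r\otimes I_d$. The auxiliary drift is $Ax$. Taking $\Pi(z)=z^2+\gamma z$ and $f=-\nabla V$ gives Langevin dynamics with the kinetic split of Anonymous (2026).

Let $\Psi$ be the terminal cost, and set

$$g=-\nabla\Psi,\qquad B(x)=\nabla f(q)^\top,\qquad C(x)=e_re_1^\top\otimes\nabla f(q).$$

We assume that $g$ and $\nabla f$ are bounded and Lipschitz. The bridge covector is $u^\star(t,x)=\nabla_x\log\mathbb E_{\mathbb P}[e^{-\Psi(X_T)}\mid X_t=x]$, where $\mathbb P$ is the uncontrolled law. The bridge control is $v^\star=G^\top u^\star$.

**Screened controls.** For $\mu\in\mathbb R$, let $J^\mu_{t|s}$ solve $\partial_tJ^\mu_{t|s}=(A+\mu C(X_t))J^\mu_{t|s}$ with $J^\mu_{s|s}=I$. Consider

$$u^\mu(s,x)=\mathbb E\big[(J^\mu_{T|s})^\top g(X_T)\mid X_s=x\big], \tag{2}$$

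where $X$ follows (1) with control $v^\mu=G^\top u^\mu$. Thus the trajectories feel the whole force, while the adjoint sees $\mu$ times its Jacobian.

There is also a form that does not involve terminal data. Let $v$ be continuous, and Lipschitz in $x$ uniformly in $t$. We call $v$ *$\mu$-screened* if, along its own trajectories,

$$\mathbb E\left[\int_s^T\big(\Pi(\partial_t)\varphi(t)-\mu\varphi(t)B(X_t)\big)v(t,X_t)\,dt\;\middle|\;X_s\right]=0 \tag{3}$$

for every $s<T$ and every scalar $\varphi\in C_c^\infty(s,T)$.

**Lemma 3.1 (Screened covector).** *Equation (2) has a unique bounded measurable solution. With $\langle x\rangle=(1+|x|^2)^{1/2}$, it satisfies*

$$|u^\mu(s,x)-u^\mu(t,y)|\lesssim|x-y|+\langle x\rangle|s-t|^{1/2}. \tag{4}$$

*The control $v^\mu$ is $\mu$-screened, and $v^1=v^\star$.*

**The FBC target.** Write

$$\Delta=T/K,\quad t_k=k\Delta,\quad N=K_w\ge r,\quad M=K_c\ge1,\quad L=N+M-1,\quad h=L\Delta,\quad J=e^{\Delta A}.$$

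Given feedback controls $v_0,\dots,v_K$, let $X_k$ be the Euler–Maruyama chain for (1). With zero ridge, equations (8) and (13) of Anonymous (2026) are

$$\widehat u_\ell=\arg\min_u\sum_{j=0}^{N-1}\big|G^\top(J^{-j})^\top u-v_{\ell+j}(X_{\ell+j})\big|^2, \tag{5}$$

$$F_{k+M}=\widehat u_{k+M},\qquad F_\ell=J^\top\big[\beta_\ell F_{\ell+1}+(1-\beta_\ell)\widehat u_{\ell+1}\big]+\lambda\Delta\,C(X_\ell)^\top\widehat u_\ell, \tag{6}$$

where $\beta_\ell=(K-\ell-1)/(K-\ell)$. We have inserted a fixed gain $\lambda$. The original method has $\lambda=1$.

At each anchor $0\le k\le K-L$, exact regression returns

$$(\mathcal Tv)_k(x)=\mathbb E[G^\top F_k\mid X_k=x].$$

We call $\xi_k=v_k-(\mathcal Tv)_k$ the *residual*. Population training is the iteration $v\leftarrow(1-\rho)v+\rho\mathcal Tv$, with $0<\rho\le1$. The last $L$ controls have no target and must be supplied separately. We call them the *terminal layer*.

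## 4 THE LIMIT OF FINITE-HORIZON CONSISTENCY

### 4.1 Multistep Structure

Let $w$ be the polynomial of degree less than $r$ such that $\sum_{j=M}^Lw(j)p(j)=p(0)$ for every polynomial $p$ of degree less than $r$. Its values are the least-squares weights for extrapolating from $\{M,\dots,L\}$ to $0$. Define

$$\chi(z)=1-\sum_{j=M}^Lw(j)z^j=(1-z)^r\psi(z),\qquad \sigma=\sum_{i=1}^{M-1}\frac{i^{r-1}}{(r-1)!},\qquad\kappa=\frac{\sigma}{\psi(1)}. \tag{7}$$

Informally, extrapolation contributes $\psi(1)\Delta^r$ times an $r$th-order derivative of the control to the residual, while the correction contributes $\sigma\Delta^rBv$. The true adjoint equation needs these two coefficients to agree.

**Proposition 4.1 (Screening factor).** *Let $\nu_1,\dots,\nu_r$ be the Gauss quadrature nodes for counting measure on $\{M,\dots,L\}$. Then $r!\,\psi(1)=\nu_1\cdots\nu_r$, and*

$$\kappa=\frac{r\sum_{i=1}^{M-1}i^{r-1}}{\nu_1\cdots\nu_r}\le\frac{2M}{2M+N-1}<1. \tag{8}$$

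*For $r=2$,*

$$\kappa=\frac{M(M-1)}{M^2+M(N-1)+(N-1)(N-2)/6}. \tag{9}$$

The factor depends only on the depth and the two horizons. Refining the grid leaves it unchanged.

### 4.2 Screened Limits

The first theorem assumes nothing about stability or about how the terminal layer is chosen. It also allows the horizons to grow with $K$.

**Theorem 4.2 (Limits are screened).** *Consider a sequence of discretizations with $h\to0$, $M/N$ bounded, and $\lambda\kappa\to\mu$. Let $\bar v$ be continuous, and Lipschitz in $x$ uniformly in $t$. If the discrete controls satisfy*

$$\Delta\sum_{k\le K-L}\mathbb E|\xi_k(X_k)|=o(h^r),\qquad \Delta\sum_{k\le K}\mathbb E|v_k(X_k)-\bar v(t_k,X_k)|\to0, \tag{10}$$

*then $\bar v$ is $\mu$-screened.*

**Corollary 4.3 (Inconsistency).** *Let $\lambda=1$ and $h\to0$, with $M/N$ bounded. Suppose $B(X_t)v^\star(t,X_t)$ does not vanish identically along the bridge. Then every sequence satisfying the first condition in (10), and in particular every sequence of exact fixed points, has*

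$$\liminf\ \Delta\sum_k\mathbb E|v_k(X_k)-v^\star(t_k,X_k)|>0.$$

The only exception is the case in which the true drift correction is zero. The proof also covers the kinetic Ornstein–Uhlenbeck benchmark of Anonymous (2026) with the kinetic split. Its terminal cost is quadratic, but its bridge control is affine and satisfies (3) with $\mu=1$.

### 4.3 Convergence of the Fixed Point

Call the horizons *stable* if $\psi$ has no zero in $|z|\le1$, and *unstable* if it has a zero in $|z|<1$. We tie the terminal layer to the cost by requiring

$$\sup_x\Big|v_k(x)-G^\top(J^{K-k})^\top\mathbb E[g(X_K)\mid X_k=x]\Big|=O(\Delta^r),\qquad K-L<k\le K. \tag{11}$$

For small $\Delta$, this condition can be met with zero error (Appendix B.3, Step 3).

**Theorem 4.4 (Convergence to the screened control).** *Fix stable horizons and any $T>0$, and assume (11). For all sufficiently small $\Delta$, the map $\mathcal T$ has a unique bounded fixed point. Population training converges to it uniformly from every bounded initialization.*

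*Moreover, any bounded control satisfying (11) and $\max_k\|\xi_k\|_\infty\le\delta\Delta^r$, with $0\le\delta\le1$, obeys*

$$|v_k(x)-v^{\lambda\kappa}(t_k,x)|\le c\,\langle x\rangle\big(\Delta^{1/2}+\delta\big), \tag{12}$$

*where $c$ does not depend on $k,x,\Delta,\delta$.*

At stable horizons, the original method therefore learns $v^\kappa$.

## 5 STABILITY AND CORRECTION

### 5.1 Stability of the Horizons

By (8), reducing the bias requires a correction horizon much longer than the recovery window. The next result shows that this is unstable however the window is weighted.

**Theorem 5.1 (Window barrier).** *Let $1-\sum_{j=M}^La_jz^j$ be any polynomial divisible by $(1-z)^r$. If it has no zero in $|z|<1$, then*

$$N\ge(r-1)M+1. \tag{13}$$

*The polynomial $(1-z^M)^r$ attains equality.*

For the least-squares weights used by FBC, the required window grows quadratically with the depth.

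**Theorem 5.2 (Stability threshold).** *There is an absolute constant $c_0>0$ such that the following hold for all $N\ge r\ge2$.*

1. *The horizons are stable if $M=1$ or $N\ge5r^2M$.*
2. *The horizons are unstable if $M\ge2$ and $N\le c_0r^2M$.*

Instability matters even for linear diffusions, where finite-horizon recovery is exact.

**Proposition 5.3 (Exponential amplification).** *Let $(A,G)$ be any controllable pair with exactly $r$ Kalman layers. Take $b(x)=Ax$, $C=0$ and $\Psi=0$, so that $v^\star=0$. Fix unstable horizons. There is $c>0$ such that, for all large $K$, some state-independent control vanishes on the terminal layer and satisfies*

$$\max_k|\xi_k|\le e^{-cK},\qquad\frac\Delta2\sum_k|v_k|^2=1.$$

An exponentially small residual is thus compatible with an excess cost of one.

### 5.2 The Remaining Bias and Its Removal

**Corollary 5.4 (Stability forces screening).** *Unless the horizons are unstable,*

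$$\kappa<\bar\kappa_r:=\binom{2r}{r}\Big/\sum_{l=0}^r\binom rl\binom{r+l}l(r-1)^{r-l}. \tag{14}$$

*In particular, $\bar\kappa_2=6/13$, $\bar\kappa_3=5/34$ and $\bar\kappa_4=70/1921$.*

Horizons that are not unstable have $M/N<1$, so Corollary 4.3 applies to them. No tuning of shrinking horizons makes the original target both stable and consistent. Changing the gain does: Theorem 4.4 with $\lambda\kappa=1$ gives the following.

**Corollary 5.5 (Corrected FBC).** *Fix stable horizons with $M\ge2$, assume (11), and set $\lambda=1/\kappa$ in (6). For small $\Delta$, population training converges to a control with*

$$|v_k(x)-v^\star(t_k,x)|\le c\,\langle x\rangle\Delta^{1/2}.$$

The corrected target needs no additional simulation or derivative evaluation.

## 6 EXAMPLES

### 6.1 Kinetic Horizons

Table 1: Screening and stability for $r=2$. The first two rows are the horizons used by Anonymous (2026).

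| $(K_w,K_c)$ | $\kappa$ | Stability | Reason |
|---|---|---|---|
| $(8,8)$ | $56/127$ | unstable | Theorem 5.1 |
| $(4,4)$ | $12/29$ | unstable | Theorem 5.1 |
| $(N,1)$ | $0$ | stable | Theorem 5.2 |
| $(5,2)$ | $1/7$ | stable | Schur–Cohn test |

In the last row, $\psi(z)=1+2z+2z^2+\frac75z^3+\frac35z^4$. Its Schur–Cohn reflection coefficients are $3/5$, $5/16$, $25/33$ and $26/29$, all less than one. Hence $(K_w,K_c,\lambda)=(5,2,7)$ is a convergent scheme for Langevin bridges.

### 6.2 Harmonic Oscillator

Take $\Pi(z)=z^2$, $f(q)=-q$ and $\Psi(x)=-q$. For $\mu>0$, equation (2) gives

$$v^\mu(t)=\frac{\sin(\sqrt\mu\,(T-t))}{\sqrt\mu}.$$

The bridge drives the oscillator at resonance, whereas the FBC limit drives it at frequency $\sqrt\kappa$. For $0<\kappa<1$, the law $\mathbb Q^\kappa$ of that limit and the bridge law $\mathbb Q^\star$ satisfy

$$\mathrm{KL}(\mathbb Q^\kappa\|\mathbb Q^\star)=\frac12\int_0^T|v^\kappa-v^1|^2dt=\frac T4\Big(1+\frac1\kappa\Big)+O(1)\qquad(T\to\infty).$$

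The zero control gives $T/4+O(1)$. By Corollary 5.4, at any stable horizons with $M\ge2$ and for large $T$, the FBC limit has more than three times the KL error of applying no control.

## 7 CONCLUSION

The FBC target is a multistep scheme for a screened adjoint equation. The same two horizons determine its screening factor and its stability, and stability keeps the factor well below one. A longer recovery window together with a rescaled correction restores convergence.

These results concern zero ridge, population regression and soft terminal conditioning. The convergence theorem assumes fixed horizons and bounded, Lipschitz $\nabla f$ and $\nabla\Psi$. We do not claim that the constants $5$ and $6/13$ are optimal. A network trained for finitely many updates need not reach the fixed point, so the results do not dispute the published measurements.

## REFERENCES

Anonymous. Finite-horizon control consistency for rank-deficient diffusion bridges. Submission to ICLR 2027, 2026.

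Peter Borwein, Tamás Erdélyi, and Géza Kós. The multiplicity of the zero at 1 of polynomials with constrained coefficients. *Acta Arithmetica*, 159, 2013.

Jean-François Chassagneux. Linear multistep schemes for BSDEs. *SIAM Journal on Numerical Analysis*, 52(6), 2014.

Germund Dahlquist. Convergence and stability in the numerical integration of ordinary differential equations. *Mathematica Scandinavica*, 4:33–53, 1956.

Carles Domingo-Enrich and Jiequn Han. Adjoint matching through the lens of the stochastic maximum principle in optimal control. arXiv:2604.08580, 2026.

Carles Domingo-Enrich, Michal Drozdzal, Brian Karrer, and Ricky T. Q. Chen. Adjoint matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. In *ICLR*, 2025.

Samuel Howard, Nikolas Nüsken, and Jakiw Pidstrigach. Control consistency losses for diffusion bridges. In *ICML*, 2026. arXiv:2512.05070.

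Roelof Koekoek, Peter A. Lesky, and René F. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

Ramdas Kumaresan. On the zeros of the linear prediction-error filter for deterministic signals. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 31(1):217–220, 1983.

Hugh L. Montgomery. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

Emmanuel Trélat and Enrique Zuazua. Two-term small-time spectral expansions for controllability Gramians. arXiv:2609.37077, 2026.

P. P. Vaidyanathan, J. Tuqan, and A. Kirac. On the minimum phase property of prediction-error polynomials. *IEEE Signal Processing Letters*, 4(5), 1997.

Weidong Zhao, Yu Fu, and Tao Zhou. New kinds of high-order multistep schemes for coupled forward backward stochastic differential equations. *SIAM Journal on Scientific Computing*, 36(4), 2014.

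## A DISCRETE STRUCTURE OF THE METHOD

### A.1 Unrolling the Target

Write $V_k=v_k(X_k)$. Set $\omega_{k,i}=1/(K-k)$ for $1\le i<M$, and $\omega_{k,M}=1-(M-1)/(K-k)$.

**Lemma A.1 (Multistep form).** *For small $h$ and bounded $M/N$,*

$$V_k-G^\top F_k=\sum_{i=1}^M\omega_{k,i}\Big(V_k-\sum_{j=i}^{i+N-1}w_i(j)V_{k+j}\Big)-\lambda\Delta^rS_k, \tag{15}$$

$$S_k=\sum_{i=1}^{M-1}\Big(1-\frac i{K-k}\Big)\sigma_iB(X_{k+i})\sum_{j=0}^{N-1}w_0(j)V_{k+i+j},\qquad\sigma_i=\frac{i^{r-1}}{(r-1)!}(1+O(h)).$$

*The $w_i(j)$ are deterministic scalars independent of $k$. Uniformly in the horizons:*

*(a) $\sum_jw_i(j)\phi(-j\Delta)=\phi(0)$ whenever $\Pi(\partial_t)\phi=0$;*

*(b) $\sum_j|w_i(j)|=O(1)$, $\ \sum_jw_0(j)=1+O(h)$, and $\sum_j|w_M(j)-w(j)|=O(h)$.*

*Proof.* Since $\beta_k\cdots\beta_{k+i-1}=1-i/(K-k)$, recursion (6) gives

$$F_k=\sum_{i=1}^M\omega_{k,i}(J^i)^\top\widehat u_{k+i}+\lambda\Delta\sum_{i=0}^{M-1}\Big(1-\frac i{K-k}\Big)(J^i)^\top C(X_{k+i})^\top\widehat u_{k+i}.$$

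We have $G^\top(J^i)^\top C^\top u=(e_1^\top e^{i\Delta A_0}e_r)BG^\top u$. Because $e_1^\top A_0^je_r=\mathbf 1_{j=r-1}$ for $j<r$, the scalar factor is $\Delta^{r-1}\sigma_i$. It vanishes at $i=0$.

The functions $t\mapsto\eta^\top e^{tA_0}e_r$, $\eta\in\mathbb R^r$, are exactly the solutions of $\Pi(\partial_t)\phi=0$. Hence each coordinate of $G^\top(J^i)^\top\widehat u_{k+i}$ is obtained by fitting $\phi(-j\Delta)$ to that coordinate of $V_{k+j}$ on $i\le j<i+N$, and returning $\phi(0)$. This defines $w_i$ and proves (15) and (a), provided the fit is nondegenerate.

Choose a basis of solutions by their initial derivatives and rescale it. As a function of $s=j/L\in[0,1]$, it becomes $\Phi(s)=(1,s,\dots,s^{r-1})^\top+O(h)$. Then

$$w_i(j)=N^{-1}\Phi(0)^\top\Gamma_i^{-1}\Phi(j/L),\qquad\Gamma_i=N^{-1}\sum_{j=i}^{i+N-1}\Phi(j/L)\Phi(j/L)^\top.$$

The moment matrices $\big(N^{-1}\sum_{j<N}(j/N)^{a+a'}\big)_{a,a'<r}$ are positive definite for $N\ge r$ and converge to the Hilbert matrix. They are therefore uniformly positive definite. Since $N/L$ is bounded below, an affine change of variable gives the same property for $\Gamma_i$ when $h$ is small. Thus $w_i(j)$ is $O(1/N)$ and lies within $O(h/N)$ of the corresponding polynomial weight. This proves (b). □

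### A.2 Discrete Chebyshev Polynomials

We use the Hahn polynomials with both parameters zero (Koekoek et al., 2010, Section 9.5). For $i<N$, they are

$$Q_i(x)=\sum_{l=0}^i(-1)^lc_{i,l}\binom xl,\qquad c_{i,l}=\frac{(i+l)!}{(i-l)!\,l!\,(N-1)\cdots(N-l)}. \tag{16}$$

They are orthogonal on $\{0,\dots,N-1\}$ and satisfy $Q_i(N-1-x)=(-1)^iQ_i(x)$. Their squared norms are

$$\|Q_i\|^2=\frac N{2i+1}\prod_{l=1}^i\frac{N+l}{N-l}=\frac N{2i+1}Q_i(-1),$$

where the last equality is the Chu–Vandermonde identity. It follows that

$$w(M+x)=\sum_{i<r}\gamma_iQ_i(x),\qquad\gamma_i=\frac{2i+1}N\frac{Q_i(-M)}{Q_i(-1)},\qquad Q_i(-M)=\sum_lc_{i,l}\binom{M+l-1}l. \tag{17}$$

**Proof of Proposition 4.1.** The polynomial $p(j)=\prod_l(j-\nu_l)$ is orthogonal to $w$ on the window, and $j^r-p(j)$ has degree less than $r$. Therefore

$$\sum_{j=M}^Lw(j)j^r=-p(0)=-(-1)^r\nu_1\cdots\nu_r. \tag{18}$$

Applying $(z\partial_z)^r$ to $\chi$ at $z=1$ gives $r!\,\psi(1)=\nu_1\cdots\nu_r$.

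The nodes lie in $[M,L]$ and are symmetric about its midpoint, so their product is at least $M^{r-1}(M+(N-1)/2)$. Also $r\sum_{i<M}i^{r-1}\le M^r$. This proves (8). For $r=2$, the nodes are $M+(N-1)/2\pm\sqrt{(N^2-1)/12}$, which gives (9). □

Dividing $Q_r(-M)$ by the modulus $c_{r,r}/r!$ of its leading coefficient yields

$$\nu_1\cdots\nu_r=\binom{2r}r^{-1}\sum_{l=0}^r\binom rl\binom{r+l}l\prod_{a=0}^{l-1}(M+a)\prod_{a=l}^{r-1}(N-1-a). \tag{19}$$

This also holds for $N=r$, when the nodes are the window points. The terms $l=0$ and $l=r$ show that $\psi(1)\gtrsim L^r$, with a constant depending only on $r$.

**Lemma A.2 (Weight bounds).** *Let $N\ge2r-1$ and $\alpha=r^2/N$. Then $c_{i,l}\le(2\alpha)^l/l!$ for $i<r$, and*

$$0<w(j)\le w(0)\le\alpha e^{4\alpha M}\qquad(0\le j\le M).$$

*If $M\ge2$, then also $w(M)\ge\alpha^2M/8$.*

*Proof.* We have $(i+l)!/(i-l)!\le(i(i+1))^l\le r^{2l}$ and $N-l\ge N/2$, which gives the bound on $c_{i,l}$. Since $\binom{M+l-1}l\le M^l$, we get $1\le Q_i(j-M)\le Q_i(-M)\le e^{2\alpha M}$ for $0\le j\le M$. The displayed bounds now follow from (17) and $\sum_{i<r}(2i+1)=r^2$.

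For the lower bound, sum the identity $c_{i,l+1}(l+1)(N-l-1)=c_{i,l}\,[i(i+1)-l(l+1)]$ over $l$. This gives

$$(N+1)\sum_ll\,c_{i,l}=i(i+1)Q_i(-1).$$

Convexity in $M$ gives $\binom{M+l-1}l\ge1+(M-1)l$. Therefore

$$w(M)=\sum_{i<r}\gamma_i\ge\sum_{i<r}\frac{2i+1}N\cdot\frac{(M-1)i(i+1)}{N+1}=\frac{(M-1)r^2(r^2-1)}{2N(N+1)}\ge\frac{\alpha^2M}8.\qquad\square$$

## B THEORY AND PROOFS

### B.1 The Screened Covector

**Proof of Lemma 3.1.** Let $Y^{s,x}$ be the uncontrolled flow, and let $\Xi^{s,x}$ be $(J^\mu_{T|s})^\top g(Y_T^{s,x})$ evaluated along it. Since the noise is additive, $Y^{s,x}_t$ and $\Xi^{s,x}$ are Lipschitz in $x$ with deterministic constants. Also, $\Xi^{s,x}$ is bounded.

For bounded measurable $u$, Girsanov's theorem writes the right side of (2) as

$$\mathcal Su(s,x)=\mathbb E[Z(\theta)\,\Xi^{s,x}],\qquad\theta_t=G^\top u(t,Y_t^{s,x}),$$

where $Z(\theta)$ is the stochastic exponential of $\int_s^T\theta\cdot dW$. If $|\theta_t-\theta'_t|\le a(t)$ for a deterministic function $a$, Pinsker's inequality gives

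$$\mathbb E|Z(\theta)-Z(\theta')|\le\Big(\int_s^Ta(t)^2dt\Big)^{1/2}.$$

Apply this first to two fields. For large $c$, it shows that $\mathcal S$ is a contraction in the norm $\sup e^{-c(T-s)}|u(s,x)|$. Apply it next to two starting points. For large $c$ and $c'$, it shows that $\mathcal S$ preserves the closed class $\{\operatorname{Lip}u(s,\cdot)\le c'e^{c(T-s)}\}$. This proves existence, uniqueness and spatial regularity.

The Markov property gives

$$u^\mu(s,x)=\mathbb E[(J^\mu_{t|s})^\top u^\mu(t,X_t)\mid X_s=x]. \tag{20}$$

Together with $\mathbb E\sup_{[s,t]}|X-x|\lesssim\langle x\rangle\sqrt{t-s}$, this proves (4). Differentiating $\mathbb E\,e^{-\Psi(Y_T^{s,x})}$ in $x$ and changing to the bridge measure shows that $u^\star$ is a bounded solution for $\mu=1$.

By (20), the process $u^\mu(t,X_t)+\int_0^t(A+\mu C)^\top u^\mu\,dt'$ is a martingale. So $m(t)=\mathbb E[u^\mu(t,X_t)\mid X_s]$ satisfies

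$$\dot m=-A^\top m-\mu\,e_1\otimes\mathbb E[Bv^\mu\mid X_s].$$

The vector $\Phi=(\varphi,\dots,\varphi^{(r-1)})^\top$ satisfies $\dot\Phi=A_0\Phi+e_r\Pi(\partial_t)\varphi$. Integrating the derivative of $(\Phi^\top\otimes I_d)m$ over $(s,T)$ gives (3). □

### B.2 Identification of Limits

**Proof of Theorem 4.2.** Let $\bar X$ solve (1) with control $\bar v$ and the same Brownian motion, and put $\bar V_t=\bar v(t,\bar X_t)$. Gronwall's inequality and (10) give $\mathbb E\max_k|X_k-\bar X_{t_k}|\to0$. Hence the step function with values $V_k$ converges to $\bar V$ in $L^1([0,T]\times\Omega)$.

Fix $s$, a test function $\varphi\in C_c^\infty(s,T)$, and a bounded continuous function $y$. Put $Y=y(X_{\lfloor s/\Delta\rfloor})$ and $\bar Y=y(\bar X_s)$. For small $h$, every $k$ with $\varphi(t_k)\ne0$ is an anchor later than $s$.

Multiply (15) by $\Delta\varphi(t_k)Y$, take expectations, sum over $k$, and divide by $\Delta^r\psi(1)\gtrsim h^r$. By the Markov property and (10), the left side tends to zero. We treat the two terms on the right separately.

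*Extrapolation term.* Let $\phi$ be smooth and compactly supported. Let $\phi_0$ solve $\Pi(\partial_t)\phi_0=0$ and agree with $\phi$ at $t$ through order $r-1$. Then

$$\phi(t-j\Delta)=\phi_0(t-j\Delta)+\frac{(-j\Delta)^r}{r!}\Pi(\partial_t)\phi(t)+O(h^{r+1}).$$

Define $R_i\phi(t)=\phi(t)-\sum_jw_i(j)\phi(t-j\Delta)$. Lemma A.1 and (18) give

$$R_i\phi=O(h^r),\qquad R_M\phi=\Delta^r\psi(1)\,\Pi(\partial_t)\phi+O(h^{r+1}).$$

Write $\omega_{k,i}=\mathbf 1_{i=M}+d_i\Delta/(T-t_k)$, where $\sum_i|d_i|\le2M$. Shifting summation indices, the coefficient of $\Delta\,\mathbb E[YV_k]$ before division is

$$R_M\varphi(t_k)+\Delta\sum_id_i\,R_i\Big[\frac{\varphi}{T-\cdot}\Big](t_k)=\Delta^r\psi(1)\,\Pi(\partial_t)\varphi(t_k)+O(h^{r+1}).$$

The extrapolation term therefore converges to $\int\Pi(\partial_t)\varphi\;\mathbb E[\bar Y\bar V_t]\,dt$.

*Correction term.* The scalar coefficients in $S_k$ have sum $\sigma(1+O(h))$ and absolute sum $O(\sigma)$ on the support of $\varphi$. All time shifts are at most $h$, and $B$ is bounded and continuous. By the $L^1$ convergence above and continuity of translations in $L^1$, this term converges to $-\mu\int\varphi\;\mathbb E[\bar YB(\bar X_t)\bar V_t]\,dt$.

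Since $y$ was arbitrary, (3) follows. □

**Proof of Corollary 4.3.** Suppose the lower limit is zero. Pass to a subsequence along which the error vanishes and $\kappa\to\mu$. By (8), $\mu<1$. Then $v^\star$ is both $\mu$-screened and $1$-screened. Subtract the two identities and let $\varphi$ approximate a point mass just to the right of $s$. Continuity gives $B(X_s)v^\star(s,X_s)=0$ almost surely for every $s<T$, a contradiction. □

### B.3 Convergence at Stable Horizons

**Proof of Theorem 4.4.** Constants may depend on the fixed horizons. For a function $\phi_l$, write $\mathbb E_k\phi_l(x)=\mathbb E[\phi_l(X_l)\mid X_k=x]$, using the chain controlled by $v$.

*Step 1: factoring the scheme.* Put $J_0=e^{\Delta A_0}$, $D=(I-J_0^{-1})/\Delta=A_0+O(\Delta)$, and

$$\pi(z)=\det(I-zJ_0)=\sum_{a=0}^r\pi_az^a=(1-z)^r+O(\Delta).$$

For small $\Delta$, the vector $e_r$ is cyclic for $D$, and hence for $J_0^{-1}$. By Lemma A.1(a), the polynomial $\chi_k(z)=1-\sum_{i,j}\omega_{k,i}w_i(j)z^j$ satisfies $\chi_k(J_0^{-1})e_r=0$. It therefore factors as $\chi_k=\pi\psi_k$. Here $\psi_k(0)=1$, $\deg\psi_k\le L-r$, and the coefficients of $\psi_k-\psi$ are $O(1/(K-k))$.

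For $k\le K-r$, define $y_k=\Delta^{-r}\sum_a\pi_a\mathbb E_kv_{k+a}$. Conditioning (15) gives

$$\sum_j\psi_{k,j}\mathbb E_ky_{k+j}=\lambda\,\mathbb E_kS_k+\Delta^{-r}\xi_k,\qquad k\le K-L. \tag{21}$$

For $K-L<k\le K-r$, condition (11) and $\pi(J_0^{-1})=0$ give $\|y_k\|_\infty\lesssim1$.

We need a bound for recursions of this form. Suppose $\sum_j\psi_{k,j}\mathbb E_k\phi_{k+j}=R_k$ at the anchors, and put $R_k=\phi_k$ for $K-L<k\le K-r$. Then, for some $\vartheta<1$,

$$|\phi_k|\lesssim\sum_{l=k}^{K-r}\vartheta^{\,l-k}\,\mathbb E_k|R_l|. \tag{22}$$

Indeed, for fixed $k$ and $x$, the sequence $l\mapsto\mathbb E_k\phi_l(x)$ satisfies a deterministic backward recursion. By stability, the companion matrix associated with $\psi$ has norm less than one in a suitable norm. The matrices associated with $\psi_l$ then have norm at most some $\vartheta<1$, apart from boundedly many $l$ near $K$, where they remain bounded. Iteration proves (22).

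*Step 2: a first-order recursion.* For $k\le K':=K-r+1$, define $U_k(x)\in\mathbb R^{rd}$ by

$$G^\top(J^{-j})^\top U_k=\mathbb E_kv_{k+j},\qquad0\le j<r.$$

In particular $v_k=G^\top U_k$. Passing to the basis $(D^je_r)_{j<r}$ shows that this system has an inverse of norm $O(\Delta^{1-r})$. Hence (11) gives

$$U_{K'}=(J^{r-1})^\top\mathbb E_{K'}[g(X_K)]+O(\Delta). \tag{23}$$

Let $Z=U_k-J^\top\mathbb E_kU_{k+1}$. By definition, $G^\top(J^{-j})^\top Z=0$ for $1\le j<r$. The identity $\pi(J_0^{-1})=0$ gives $G^\top Z=\Delta^ry_k$. So $Z=\Delta\,\eta\otimes y_k$, where $\eta^\top D^je_r=\Delta^{r-1-j}$ for $j<r$. These equations imply $\eta=e_1+O(\Delta)$. Thus

$$U_k=J^\top\mathbb E_kU_{k+1}+\Delta\,(e_1+O(\Delta))\otimes y_k. \tag{24}$$

*Step 3: bounds, existence and training.* Put $a_k=1+\max_{k\le l\le K'}\|U_l\|_\infty$. The term $S_k$ contains only controls later than $k$. Equations (21) and (22) therefore give $\|y_k\|_\infty\lesssim a_{k+1}$, and (24) gives $a_k\le(1+c\Delta)a_{k+1}$. Hence $U_k$, $v_k$ and $y_k$ are bounded independently of $\Delta$. The bound at $k$ uses the residual hypothesis only at anchors $l\ge k$.

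By (15), the target has the form

$$(\mathcal Tv)_k(x)=\mathbb E\,H_k\big(x+\Delta b(x)+G(\Delta v_k(x)+W_\Delta)\big),$$

where $H_k$ depends only on later controls and $\|H_k\|_\infty\lesssim\max_{l>k}\|v_l\|_\infty$. Shifting the mean of $W_\Delta$ by $\Delta a$ changes its density by at most $\sqrt\Delta\,|a|$ in $L^1$. So, as a function of $v_k(x)$, the target is Lipschitz with constant $O(\sqrt\Delta)\le1/2$.

Backward induction now gives a unique bounded fixed point. The same contraction solves (11) with zero error.

Convergence of training also follows by backward induction. If the later controls converge uniformly, their transition kernels converge uniformly in total variation, so $H_k$ converges uniformly. The sup-norm error at $k$ after $n$ updates then obeys $\epsilon^{(n+1)}\le(1-\rho/2)\epsilon^{(n)}+o(1)$ and tends to zero.

*Step 4: comparison with the limit.* Put $\mu=\lambda\kappa$, $u_k=u^\mu(t_k,\cdot)$ and $\|\phi\|_*=\sup_x|\phi(x)|/\langle x\rangle$. We write $O_*$ for bounds in this norm. Since $v$ is bounded, $\mathbb E[\langle X_{k+1}\rangle^2\mid X_k=x]\le(1+c\Delta)\langle x\rangle^2$. Each one-step kernel thus has norm at most $1+c\Delta$ for $\|\cdot\|_*$.

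Apply (20) over one step. By (4), the Euler step with control $v^\mu$ has mean absolute error $O(\langle x\rangle\Delta^{3/2})$. Also $J^\mu_{t_{k+1}|t_k}=J+\mu\Delta C(x)$ up to an error of that mean size. Replacing $v^\mu$ by $v_k$ moves the step by at most $\Delta|U_k-u_k|(x)$. Therefore

$$u_k=J^\top\mathbb E_ku_{k+1}+\mu\Delta\,e_1\otimes BG^\top u_k+O_*\big(\Delta^{3/2}+\Delta\|U_k-u_k\|_*\big). \tag{25}$$

Set $\mathcal E_k=\sqrt\Delta+\delta+\max_{k\le l\le K'}\|U_l-u_l\|_*$. By (4), (11) and (23), we have $\mathcal E_{K'}\lesssim\sqrt\Delta+\delta$, and $\|v_l-G^\top u_l\|_*\lesssim\sqrt\Delta$ on the terminal layer.

In $S_k$, replace each control by $v^\mu$ and then freeze all arguments at $(t_k,x)$ using (4). This gives

$$\mathbb E_kS_k=\sigma BG^\top u_k+O_*\Big(\mathcal E_{k+1}+\frac1{K-k}\Big).$$

Let $\tilde y_k=y_k-\mu BG^\top u_k$. Since $\lambda\sigma=\mu\psi(1)$, the leading terms in (21) cancel, leaving

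$$\Big\|\sum_j\psi_{k,j}\mathbb E_k\tilde y_{k+j}\Big\|_*\lesssim\mathcal E_{k+1}+\frac1{K-k}.$$

On the terminal layer, $\|\tilde y_k\|_*\lesssim1\lesssim1/(K-k)$. Apply (22) and use $(K-k)/(K-l)\le1+l-k$. We obtain $\|\tilde y_k\|_*\lesssim\mathcal E_{k+1}+1/(K-k)$.

Subtracting (25) from (24) now yields

$$\mathcal E_k\le(1+c\Delta)\mathcal E_{k+1}+\frac{c\Delta}{K-k}.$$

Hence $\mathcal E_0\lesssim\sqrt\Delta+\delta+\Delta\log K$, which proves (12). □

### B.4 Location of the Zeros

**Proof of Theorem 5.1.** Write the polynomial as $\prod_{i=1}^n(1-\zeta_iz)$, with $n\le L$ and $|\zeta_i|\le1$. Its logarithm is $O(z^M)$, so $\sum_i\zeta_i^j=0$ for $1\le j<M$. The function

$$F(\zeta)=1+2\operatorname{Re}\sum_{j=1}^{M-1}(1-j/M)\zeta^j$$

is the harmonic extension of the Fejér kernel. It is nonnegative on the closed disc, and $F(1)=M$. At least $r$ of the $\zeta_i$ equal one. Therefore $L\ge n=\sum_iF(\zeta_i)\ge rM$, which is (13). □

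**Proof of Theorem 5.2, part 1.** Let $1/\zeta$ be a zero of $\psi$, and write $\chi=(1-\zeta z)\theta$. Then $\theta$ is divisible by $(1-z)^r$, and its coefficients satisfy $\theta_j=\zeta^j$ for $j<M$.

Put $\tilde\chi=(1+\zeta z)\theta$. This polynomial has degree at most $L$ and is divisible by $(1-z)^r$, so $\sum_{j=0}^L\tilde\chi_jw(j)=0$. Also $\tilde\chi_0=1$ and $\tilde\chi_j=2\zeta^j$ for $0<j<M$. It follows that

$$\sum_j\tilde\chi_j\chi_j=1-\sum_{j=M}^L\tilde\chi_jw(j)=1+w(0)+2\sum_{j=1}^{M-1}w(j)\zeta^j.$$

The $\chi_j$ are real, so the left side equals $\sum_j(\theta_j+\zeta\theta_{j-1})\overline{(\theta_j-\zeta\theta_{j-1})}$. Taking real parts gives

$$(1-|\zeta|^2)\sum_j|\theta_j|^2=1+w(0)+2\operatorname{Re}\sum_{j=1}^{M-1}w(j)\zeta^j. \tag{26}$$

Suppose $|\zeta|\ge1$. Keeping only the terms $j<M$ shows that the left side is at most $1-|\zeta|^{2M}$. Thus

$$|\zeta|^{2M}+w(0)\le2|\zeta|^{M-1}\sum_{j=1}^{M-1}|w(j)|.$$

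Since $w(0)=\sum_{j=M}^Lw(j)^2>0$, this forces $2\sum_{j=1}^{M-1}|w(j)|>1$. For $M=1$ the sum is empty. For $N\ge5r^2M$, Lemma A.2 bounds this quantity by $2\alpha Me^{4\alpha M}\le\frac25e^{4/5}<1$. Both cases give a contradiction. □

**Proof of Theorem 5.2, part 2.** Suppose the claim fails. Then there is a sequence of triples $(r,N,M)$ with $M\ge2$ and $\alpha M\to\infty$, for which $\chi$ has no zero in the open disc. Theorem 5.1 gives $N>M$ and $N\ge2r-1$, so Lemma A.2 applies.

*Step 1: $\alpha$ is bounded.* The function $\log\chi$ is analytic in the disc, vanishes at $0$, and has $M$th coefficient $-w(M)$. Its real part has mean zero on each circle $|z|=R<1$. Fourier inversion bounds $w(M)R^M$ by twice the mean of $|\log|\chi||$, which is four times the mean of $\log^+|\chi|$. Use $\log^+|\chi|\le\frac12\log(1+|\chi|^2)$, Jensen's inequality and Parseval's identity, and let $R\uparrow1$. This gives

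$$w(M)\le2\log\Big(1+\sum_j\chi_j^2\Big)=2\log(2+w(0)).$$

By Lemma A.2, $\alpha^2M/8\le2\log3+10\alpha M$. Hence $\alpha$ is bounded and $M\to\infty$. Pass to a subsequence with $\alpha\to\alpha_\infty$.

*Step 2: the size of $w(M)$.* Put $\Lambda=w(M)/\alpha$. Then $\Lambda\ge\alpha M/8\to\infty$. For $0<a<1$ we have $\binom{M+l-1}l\le a^{-l}(1-a)^{-M}$, so (17) gives

$$\Lambda\le\max_{i<r}Q_i(-M)\le e^{2\alpha/a}(1-a)^{-M}.$$

Choosing $a=\sqrt{\alpha/M}$ shows that $\log\Lambda=O(\sqrt{\alpha M})$.

*Step 3: a local form of $\chi$.* For $|z|<1$, put $t=z/(1-z)$ and $\tau=\alpha t$. Sum (16) against $z^x$ over all $x\ge0$, and subtract the tail using $Q_i(N+x)=(-1)^iQ_i(-1-x)$. The result is

$$(1-z)\sum_{x=0}^{N-1}Q_i(x)z^x=\sum_lc_{i,l}(-t)^l-(-1)^i\sum_lc_{i,l}z^{N-l}t^l.$$

Average over $i$ with the positive weights $\gamma_i/w(M)$. By Lemma A.2,

$$1-\chi(z)=\Lambda z^{M-1}\tau\Big[H(\tau)+O\big(|z|^{N/2}e^{2|\tau|}\big)\Big], \tag{27}$$

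where the implied constant is at most one, and $H$ is a polynomial with $H(0)=1$ and $|H(\tau)|\le e^{2|\tau|}$. By Montel's theorem, along a subsequence $H$ converges locally uniformly to an entire function $H_\infty\not\equiv0$.

*Step 4: finding a zero.* Choose a real $y\ne0$ such that $H_\infty(\tau_\infty)\ne0$, where $\tau_\infty=-\alpha_\infty/2+\mathrm iy$. The map $z\mapsto\tau$ sends the unit circle to the line $\operatorname{Re}\tau=-\alpha/2$. Let $z_0$ be the point of the circle with $\tau(z_0)=-\alpha/2+\mathrm iy$. Using the principal logarithm, set

$$s_0=\log\big(\Lambda z_0^{M-1}\tau_\infty H_\infty(\tau_\infty)\big),\qquad z(s)=z_0\exp\Big(-\frac{s_0+s}{M-1}\Big),\qquad|s|\le1.$$

By Step 2, $\operatorname{Re}s_0\to\infty$ and $|s_0|=o(\alpha M)$. So eventually $|z(s)|<1$, and $|z(s)|^{N/2}\to0$ uniformly. Since $1/\tau=(1/z-1)/\alpha$, we also have $\tau(z(s))\to\tau_\infty$ uniformly.

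Equation (27) now gives $\chi(z(s))\to1-e^{-s}$ uniformly on $|s|\le1$. By Hurwitz's theorem, $\chi$ eventually has a zero in the open disc, a contradiction. □

### B.5 Consequences of the Root Bounds

**Proof of Proposition 5.3.** We first find the limiting recursion. Let $\mathcal R_a=\operatorname{span}\{G,\dots,A^{a-1}G\}$, with $\mathcal R_0=\{0\}$, and let $\mathcal V_a=\mathcal R_a\cap\mathcal R_{a-1}^\perp$. For $u\in\mathcal V_a$,

$$(a-1)!\,(-\Delta)^{1-a}G^\top(J^{-j})^\top u\longrightarrow j^{a-1}G^\top(A^\top)^{a-1}u.$$

The map $G^\top(A^\top)^{a-1}$ is injective on $\mathcal V_a$. Call its range $\mathcal W_a$. Then $\mathcal W_a^\perp=\{y:A^{a-1}Gy\in\mathcal R_{a-1}\}$, so $\mathcal W_1\supseteq\dots\supseteq\mathcal W_r\ne\{0\}$.

Since $N\ge r$, the space of sequences fitted in (5) converges, without loss of dimension, to $\bigoplus_aj^{a-1}\mathcal W_a$. This space is the orthogonal sum of all $\mathcal W_r$-valued polynomials of degree less than $r$ and a space of $\mathcal W_r^\perp$-valued polynomials. The extrapolation weights therefore converge, and on $\mathcal W_r$ the limiting weights for the window $\{M,\dots,L\}$ are $w(j)$.

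For state-independent controls and $k\le k_0:=\lfloor K/2\rfloor$, the equation $\xi_k=0$ is thus a backward recursion whose companion matrices converge uniformly to a real matrix $P$. The reciprocals of the zeros of $\chi$ are eigenvalues of $P$, so its spectral radius exceeds one.

Let $E_+$ be the real spectral subspace for the eigenvalues of largest modulus, and let $E_-$ be the complementary spectral subspace. In suitable norms, $P$ expands $E_+$ by at least $R_+$ and has norm at most $R_-$ on $E_-$, with $R_+>\max(1,R_-)$. Every matrix close enough to $P$ preserves the cone $|x_-|\le|x_+|$ and multiplies $|x_+|$ there by at least a fixed $R>1$.

Set $v_k=0$ for $k\ge k_0+L$. Let $(v_{k_0},\dots,v_{k_0+L-1})$ be a unit vector of $E_+$, and solve $\xi_k=0$ for $k<k_0$. The residual is bounded, while $\sum_k|v_k|^2\gtrsim R^{2k_0}$. Rescaling to unit cost makes the residual $O(\Delta^{-1/2}R^{-k_0})$. □

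**Proof of Corollary 5.4.** If $M=1$, then $\kappa=0$. For $M\ge2$, put $p=\prod_{a=0}^{r-1}\big(M-\frac a{r-1}\big)$. By (13),

$$N-1-a\ge(r-1)\Big(M-\frac a{r-1}\Big).$$

Also $M+a\ge M-a/(r-1)$, strictly when $a>0$. Substituting both bounds in (19) gives $\nu_1\cdots\nu_r>p/\bar\kappa_r$.

It remains to show that $p\ge r\sum_{i<M}i^{r-1}$. For $r=2$ and $r=3$ this is an equality. For $r\ge4$, pairing the factors $a$ and $r-1-a$ gives $p\ge(M(M-1))^{r/2}$. Convexity of $x^{r/2-1}$ gives

$$(i(i+1))^{r/2}-(i(i-1))^{r/2}=\frac r2\,i^{r/2}\int_{i-1}^{i+1}x^{r/2-1}dx\ge r\,i^{r-1}.$$

Summing over $1\le i<M$ and applying (8) proves (14). □
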